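\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hD}{\hat{\mathcal{D}}}
\newcommand{\CS}{\mathcal{CS}}
\allowdisplaybreaks

\begin{document}
\title{Robust Tube-Lifted Learning Model Predictive Control:\\
Convex Two-Step Problems without Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust output-lifted Learning Model Predictive Control (LMPC) builds convex terminal components from data for difference flat systems with box constraints and quasiconvex bounds on the flat map. Its nominal cost does not increase, but it may never improve. We replace the flat output by the centre, radius and input of a tube, and we smooth the stage cost. The resulting scheme applies to $C^2$ dynamics with bounded unmodelled terms and to Lipschitz, weakly convex costs and constraints. It needs one strictly feasible initial tube of finite cost, and neither flatness nor controllability. All online problems are convex. For every horizon $N\geq2$ we prove robust constraint satisfaction, convergence to the goal set, and a non-increasing bound on the realized cost. The bound drops by an explicit amount unless the tube is approximately stationary. Suitable parameter schedules give two further results. With no disturbance, fixed constraints and a fixed number of optimized steps, a subsequence of the closed-loop trajectories tends to a Fritz John point of the corresponding finite-horizon nonlinear control problem. For the original flat class, and for undisturbed stabilizable linear systems with convex costs and constraints, the nominal cost tends to the infinite-horizon optimum. This last result requires a uniform constraint margin along the initial trajectory, and a stage cost that has a single zero or is differentiable at the cluster points of that trajectory. Horizon one does not suffice.
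\end{abstract}

\section{Introduction}
Dynamic programming \cite{bellman} and the maximum principle \cite{pontryagin} describe the solutions of optimal control problems. For constrained nonlinear systems over an unbounded time interval, they rarely lead to a controller that can be computed.

Model Predictive Control (MPC) optimizes over a few steps and summarizes the remaining future by a terminal set and a terminal cost. Safety and convergence follow when the set is control invariant and the cost is a Lyapunov function on it \cite{mayne}. The shorter the horizon, the more the performance depends on these two components.

When a task is repeated, Learning MPC (LMPC) obtains both components from earlier executions \cite{lmpc}. For linear systems the convex hull of the stored states is a terminal set \cite{linear}. For general nonlinear systems that hull need not be safe, and the stored states are used one at a time in a mixed-integer program. Nair, Rosolia and Borrelli \cite{lifted} recovered convexity for a class of difference flat systems by taking the hull in a space of output sequences.

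Nair and Borrelli \cite{source} extended this construction to systems with unmodelled dynamics. Their Theorems 2--4 assert recursive feasibility, convergence to a goal set, and a non-increasing nominal cost. They require a known flat output, quasiconvex and quasiconcave bounds on the flat map, box constraints, and a cost that is convex in the flat outputs. They do not guarantee that the cost ever decreases. The closest result on that question is due to Rosolia et al.\ \cite{licq}, for undisturbed linear systems with quadratic cost and polyhedral constraints. There, a fixed point of LMPC is optimal if a linear independence constraint qualification holds for problems of length $N-1$ with fixed endpoints. This condition forces the system to be controllable within the horizon, and a numerical example in \cite{licq} has a suboptimal fixed point when it fails. Zuliani et al.\ \cite{zuliani} learn a state-dependent disturbance and prove optimality under an interiority condition, but they optimize the entire trajectory in a mixed-integer program before each iteration. The recent scheme \cite{mm} explores several solution modes using separate sampled safe sets.

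We treat $C^2$ dynamics with Lipschitz, weakly convex costs and constraints, starting from a strictly feasible tube of finite cost. We make three contributions, each valid for every horizon $N\geq2$.
\begin{enumerate}
\item We remove flatness, the bounding functions, the boxes and convexity of the cost. The whole online problem is convex. The closed loop is robustly safe and convergent, and its \emph{realized} cost has a non-increasing upper bound (Theorems~\ref{thm:rf}--\ref{thm:perf}).
\item The bound decreases by an explicit amount unless the tube is approximately stationary (Theorem~\ref{thm:perf}). With no disturbance, fixed constraints, a fixed number of optimized steps and slowly vanishing smoothing, a subsequence of trajectories tends to a Fritz John point for the nonlinear system itself (Theorem~\ref{thm:exact}). No controllability is assumed.
\item For affine dynamics and convex data we give a rate of convergence to the best tube (Theorem~\ref{thm:opt}). For the class of \cite{source}, the nominal cost tends to the infinite-horizon optimum, however many outputs the flat map needs (Corollary~\ref{cor:inf}). This uses a uniform initial margin, and a cost with a single zero or differentiable at the cluster points of the initial trajectory. Under the same conditions, the scheme of \cite{source} can be suboptimal by an arbitrary factor at any given horizon.
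\end{enumerate}

Several ingredients are borrowed. Tubes of variable size come from \cite{homothetic,kohler}, tubes that absorb convexification errors from \cite{cannon}, and exactly penalized defects in the dynamics from \cite{scvx}. Time-indexed convex safe sets appear in \cite{mintime}. We use the proximal convexification of constraints from \cite{ma,boob}, whose Fritz John analysis is in \cite{jia}. Our stage cost combines barrier MPC \cite{wills} with smoothing by infimal convolution \cite{beck}, using a kernel from the theory of self-concordance \cite{nesterov}. The estimate of gradient changes by cost decreases follows the analysis of block coordinate descent \cite{hong}. To our knowledge, the use of tubes as lifted outputs for LMPC and the resulting two-step guarantees are new.

Section~\ref{sec:PD} sets up the problem and Section~\ref{sec:design} builds the controller. Section~\ref{sec:analysis} proves its properties, and Section~\ref{sec:ex} compares it with \cite{source} on an example. The propositions are proved in the appendix.

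\section{Problem Formulation}\label{sec:PD}
\subsection{System Model and Uncertainty Description}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+d_t,\qquad d_t\in D(x_t,u_t),\qquad x_0=x_S,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$, known $f$ and unknown $D$. The pair $z=(x,u)$ will be confined to a compact set $\cS$, specified below.

\begin{assumption}\label{ass:dyn}
The map $f$ is $C^2$. Before iteration $j\geq1$ a nonempty compact set $\hD^j$ is known, with $D(z)\subseteq\hD^{j+1}\subseteq\hD^j$ for all $z\in\cS$.
\end{assumption}

Nested sets of this kind are estimated from data in \cite[Theorem 1]{source}. Any other valid estimates may be used.

\begin{remark}\label{rem:fb}
A smooth ancillary feedback $\kappa$ is included by substituting $u+\kappa(x)$ for the input in the dynamics, constraints and cost. We assume that this has been done, so $u$ is the feedforward term.
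\end{remark}

\subsection{System Constraints and Cost}
At iteration $j$ we require $z_t\in\cS^j=\{z\mid q^j(z)\leq0\}$. The running cost is $h=\max\{0,\bar h\}$, and $\mathcal{X}_G$ is the goal set. We write $|\cdot|$ for the Euclidean norm and $\partial$ for the Clarke subdifferential. A function $\varphi$ is \emph{$\rho$-weakly convex} if $\varphi+\frac\rho2|\cdot|^2$ is convex.

\begin{assumption}\label{ass:con}
The functions $\bar h$ and $q^j$ are Lipschitz and weakly convex, with constants independent of $j$, and $q^{j+1}\leq q^j$. The closure $\cS$ of $\bigcup_j\cS^j$ is compact. If $(x,u)\in\cS$ and $h(x,u)=0$, then $x\in\mathcal{X}_G$.
\end{assumption}

After a modification away from $\cS$, the regularity condition covers all finite convex functions and all maxima of finitely many $C^2$ functions. Smooth obstacles and nonconvex costs are therefore allowed.

\subsection{Background: Robust Output-Lifted LMPC}\label{ssec:flat}
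In \cite{source}, flatness means that output sequences $\{\bar y_t\}$ parametrize the nominal trajectories through a continuous map $\mathcal{F}(\bar y_t,\dots,\bar y_{t+R})$. Take as system \eqref{eq:sys} the shift register with state $(\bar y_t,\dots,\bar y_{t+R-1})$ and input $\bar y_{t+R}$, started from the first $R$ outputs of the initial trajectory. This system is linear, nilpotent and undisturbed.

Let $\cS^j$ be the closure of the set of output windows, within a fixed large box, at which the bounds $\mathcal{F}^\cap\leq\mathcal{F}\leq\mathcal{F}^\cup$ lie in the tightened box $\hat{\mathcal{X}}^j\times\hat{\mathcal{U}}^j$ of \cite[Section III-B]{source}. These sets grow with $j$. They are convex because $\mathcal{F}^\cap$ is quasiconcave and $\mathcal{F}^\cup$ is quasiconvex. Let $q^j$ be the signed distance to $\cS^j$, and let $\bar h$ be a convex Lipschitz function equal on the large box to the stage cost of \cite{source}. As goal set take the projection of the zeros of $h$ in $\cS$ onto the register state.

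We call this the \emph{flat instance}. It satisfies Assumptions~\ref{ass:dyn} and~\ref{ass:con} with convex $q^j$ and $\bar h$. The error feedback of \cite[Proposition 1]{source} keeps the uncertain plant in an invariant tube around any nominal trajectory that obeys the tightened constraints. Hence safety and convergence of the register imply the same for that plant. The cost of the register is the nominal cost in \cite[Theorem 4]{source}.

\subsection{Iterative Design using Historical Data}
\subsubsection*{Design Elements}
We construct (D1) a lifted output, (D2) convex tightened constraints with a smooth stage cost, and (D3) a convex terminal set and terminal cost.

\subsubsection*{Iterative Setup}
Iteration $j$ produces a trajectory $(x^j_t,u^j_t)$ of \eqref{eq:sys}. Its realized cost is $J^j_{0\to\infty}=\sum_{t\geq0}h(x^j_t,u^j_t)$.

\subsubsection*{Approach Overview}
Consecutive states are linked by an equation, but consecutive sections of a tube are linked by an inequality. A section of a strictly feasible tube can therefore move in every direction while its neighbours stay fixed. This is the freedom that a flat output provides, and two prediction steps are enough to use it. A barrier preserves strict feasibility, and a penalty on the radius discourages unnecessary width.

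\section{Robust Tube-Lifted Learning MPC}\label{sec:design}
\subsection{Construction of the Lifted Output}
Fix a norm $\|\cdot\|$ on $\mathbb{R}^n$, with dual norm $\|\cdot\|_*$. Let $L_0$ be a common Lipschitz constant of $\bar h$ and the $q^j$ with respect to $x$ in this norm. Choose a positive $C^2$ function $\alpha$ and a number $L>L_0$ such that
\begin{equation}\label{eq:alpha}
\|f_x(x+e,u)\|+s\|\alpha_x(z)\|_*<\alpha(z)
\end{equation}
whenever $z=(x,u)$, $\|e\|\leq s$ and $q^j(z)+Ls\leq0$ for some $j$. The subscript $x$ denotes a partial derivative. Any $\alpha$ that exceeds $\|f_x\|$ on $\cS$ works for large $L$. Indeed, the $q^j$ are uniformly bounded below, so the admissible $s$ tend to zero as $L$ grows. If $f$ is affine we take $\alpha$ constant. We do not require $\alpha<1$ on $\cS$.

The output is $y_t=(\bar x_t,s_t,u_{t-1})$, with $u_{-1}=0$. It describes the ball $\|x-\bar x_t\|\leq s_t$ and the input leading to it. The \emph{lifted output} is $\Y_t=[y_t,y_{t+1}]$. With $z_t=(\bar x_t,u_t)$, define
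\begin{align*}
g^j_1(\Y_t)&=\max_{d\in\hD^j}\|f(z_t)+d-\bar x_{t+1}\|+|\alpha(z_t)s_t|-s_{t+1},\\
g^j_2(\Y_t)&=q^j(z_t)+L|s_t|,\qquad g_3(\Y_t)=|\Y_t|-B_0,\\
g^j&=\max\{g^j_1,g^j_2,g_3\},\qquad c(\Y_t)=\max\{0,\bar h(z_t)+L|s_t|\},
\end{align*}
and $J(y)=\sum_{t\geq0}c(\Y_t)$. Sequences with $g^j_2(\Y_t)\leq0$ for all $t$ are bounded uniformly in $j$. We choose $B_0$ so that $g_3\leq-1$ along all of them. If $f$ is not affine, we multiply the maps $f(z_t)$ and $\alpha(z_t)s_t$ in $g_1^j$ by a smooth compactly supported function of $\Y_t$ that equals one near the ball $\{g_3\leq0\}$. This does not change the set $\{g^j\leq0\}$.

\begin{proposition}\label{prop:lift}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:con} hold.
\begin{enumerate}
\item If $g^j(\Y_t)\leq0$ and $\|x-\bar x_t\|\leq s_t$, then $(x,u_t)\in\cS^j$, $h(x,u_t)\leq c(\Y_t)$, and $\|f(x,u_t)+d-\bar x_{t+1}\|\leq s_{t+1}$ for all $d\in D(x,u_t)$.
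\item We have $g^{j+1}\leq g^j$. The functions $c$ and $g^j$ are Lipschitz and weakly convex, uniformly in $j$. They are convex if $f$ is affine and $\bar h$ and $q^j$ are convex.
\end{enumerate}
\end{proposition}

We multiply all coordinates of $y$ by one constant so that $c$ and the $g^j$ become $1$-Lipschitz. In these coordinates, let $\rho$ be a common weak convexity constant, with $\rho=0$ in the convex case. Let $B$ be the diameter of $\{g_3\leq0\}$.

\begin{assumption}\label{ass:init}
A sequence $y^0$ is given with $\bar x^0_0=x_S$, $s^0_0=0$, $J(y^0)<\infty$, and $g^1(\Y^0_t)<0$ for all $t$.
\end{assumption}

One nominal trajectory is often enough to produce $y^0$.

\begin{proposition}\label{prop:init}
Let $z^0_t$ be an undisturbed trajectory from $x_S$ of finite cost, with $\sup_tq^1(z^0_t)<0$ and $\limsup_t\alpha(z^0_t)<1$. Put $\bar d=\max_{d\in\hD^1}\|d\|$ and
\begin{equation}\label{eq:s0}
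s^0_0=0,\qquad s^0_{t+1}=\alpha(z^0_t)s^0_t+\bar d+\sigma(t+1)^{-2}.
\end{equation}
Suppose that $\bar d=0$, or that $\limsup_t\bar h(z^0_t)<0$ and $\bar d$ is sufficiently small. Then, for small $\sigma>0$, Assumption~\ref{ass:init} holds with $g^1(\Y^0_t)\leq-\sigma(t+1)^{-2}$.
\end{proposition}

If $z^0_t$ tends to an equilibrium with stabilizable linearization, the condition on $\alpha$ can be met. Choose the feedback of Remark~\ref{rem:fb} and the norm so that $\|f_x\|<1$ at the equilibrium, and take $\alpha$ close to $\|f_x\|$.

\subsection{Tightened Constraints and Smoothed Stage Cost}
Choose integers $2\leq T_1\leq T_2\leq\cdots$, and put $T_0=0$. Iteration $j$ changes only the outputs before time $T_j$. Its benchmark, which the controller never solves, is
\begin{equation}\label{eq:P}
J^\star_j=\min\{J(y)\mid g^j(\Y_t)\leq0\ \forall t,\ \ y_0=y^0_0,\ \ y_t=y^0_t\ \forall t\geq T_j\}.
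\end{equation}
The values $J^\star_j$ are non-increasing. Let $r_j=\min_{t<T_j}(-g^1(\Y^0_t))>0$. Choose smoothing radii $\delta_1>\delta_2>\cdots>0$ with
\begin{equation}\label{eq:par}
\delta_j\leq r_j/2,\qquad\rho\delta_1\leq1,\qquad\eta_j:=\sum_{i>j}\delta_i(T_i-T_{i-1})<\infty.
\end{equation}
Our smoothing kernel is
\[
b(v)=1-|v|-\log(1-|v|)\quad\text{for }|v|<1,\qquad b(v)=\infty\quad\text{otherwise}.
\]
It is strictly convex on its domain, $b\geq b(0)=1$, and $\nabla b(v)=v/(1-|v|)$.

With each $\Y^{j-1}_t$ we store a vector $v^{j-1}_t$ of norm less than one, taken to be zero for $t\geq T_{j-1}$. Define the anchor $\A^j_t=\Y^{j-1}_t-\delta_jv^{j-1}_t$. For $t<T_j$, set
\begin{align}
M^j_t(\W)&=\begin{cases}c(\W)+\frac\rho2|\W-\A^j_t|^2&\text{if }g^j(\W)+\frac\rho2|\W-\A^j_t|^2\leq-\delta_j,\\ \infty&\text{otherwise},\end{cases}\label{eq:M}\\
\ell^j_t(\Y)&=\min_v\ \{M^j_t(\Y-\delta_jv)+\delta_jb(v)\}.\label{eq:ell}
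\end{align}
For $t\geq T_j$, set $\ell^j_t=0$.

\begin{proposition}\label{prop:ell}
Let $t<T_j$ and $g^j(\A^j_t)<-\delta_j$, and drop the indices $j,t$. The function $\ell$ is convex and non-negative, with compact sublevel sets. If $\ell(\Y)<\infty$, then \eqref{eq:ell} has a minimizer $v$, and the following hold for $\W=\Y-\delta v$ and $\xi=\nabla b(v)$.
\begin{enumerate}
\item $g(\Y)\leq0$ and $c(\Y)\leq c(\W)+\delta b(v)$.
\item $\ell$ is finite near $\Y$ and has gradient $\xi$ at $\Y$. If $\ell(\Y')<\infty$ and $\xi'=\nabla\ell(\Y')$, then
\begin{equation}\label{eq:breg}
\ell(\Y')-\ell(\Y)-\langle\xi,\Y'-\Y\rangle\geq\frac\delta2\left(\frac{|\xi'-\xi|}{1+|\xi|+|\xi'-\xi|}\right)^2.
\end{equation}
\item There are $\nu\geq0$ and $\zeta\in\partial c(\W)+\nu\,\partial g(\W)$ with $\xi=\zeta+\rho(1+\nu)(\W-\A)$. Moreover, $\nu=0$ unless the constraint in \eqref{eq:M} is active at $\W$.
\end{enumerate}
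\end{proposition}

\subsection{Terminal Set and Terminal Cost}
Let $\mathcal{L}^j$ be any finite library of stored output sequences, or time shifts of them, that agree with $y^0$ from time $T_j$ on. We require $y^{j-1}\in\mathcal{L}^j$. For $w\in\mathcal{L}^j$, define the cost-to-go $\mathcal{C}^j_t(w)=\sum_{k\geq t}\ell^j_k([w_k,w_{k+1}])$. Using only those $w$ with $\mathcal{C}^j_t(w)<\infty$, put
\begin{equation}\label{eq:Q}
\begin{aligned}
\CS^j_t&=\operatorname{conv}\{w_t\},\\
Q^j_t(y)&=\min\Big\{\sum_w\lambda_w\mathcal{C}^j_t(w)\ \Big|\ \lambda\geq0,\ \sum_w\lambda_w=1,\ \sum_w\lambda_ww_t=y\Big\}.
\end{aligned}
\end{equation}
This is the barycentric construction of \cite{linear,source}, indexed by time. For $t\geq T_j$ we have $\CS^j_t=\{y^0_t\}$, and $Q^j_t$ vanishes there.

\begin{proposition}\label{prop:Q}
For each $y\in\CS^j_t$ there is $y'\in\CS^j_{t+1}$ with $\ell^j_t([y,y'])+Q^j_{t+1}(y')\leq Q^j_t(y)$.
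\end{proposition}

\subsection{Feedback Policy and Optimization Problem}
Fix a horizon $N\geq2$ and put $y^j_0=y^0_0$. At each time $t<T_j$ the controller solves
\begin{equation}\label{eq:MPC}
\begin{aligned}
P^j_t=\min\quad&\sum_{k=t}^{t+N-1}\ell^j_k([y_{k|t},y_{k+1|t}])+Q^j_{t+N}(y_{t+N|t})\\
\text{s.t.}\quad&y_{t|t}=y^j_t,\qquad y_{t+N|t}\in\CS^j_{t+N},\qquad y_{k|t}=y^0_k\ \text{ if }k\geq T_j.
\end{aligned}
\end{equation}
It sets $y^j_{t+1}=y^\star_{t+1|t}$ for any minimizer. For $t\geq T_j$ it sets $y^j_{t+1}=y^0_{t+1}$. The input $u^j_t$ is the input component of $y^j_{t+1}$.

Problem \eqref{eq:MPC} is jointly convex in the outputs, the vectors $v$ and the weights $\lambda$. It has at most $3N(n+m+1)+|\mathcal{L}^j|$ variables, whatever the value of $T_j$. As in \cite{source}, measurements act during an iteration only through the ancillary feedback.

\begin{algorithm}[ht]
\caption{Robust Tube-Lifted LMPC}\label{alg}
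\For{$j=1,2,\dots$}{
(Offline) Update $\hD^j$ and $q^j$. Compute the anchors and the costs-to-go $\mathcal{C}^j_t$\;
(Online) Generate $y^j$ by \eqref{eq:MPC} and apply $u^j_t$ to \eqref{eq:sys}\;
Store $y^j$ and, for $t<T_j$, the minimizer $v^j_t$ of \eqref{eq:ell} at $\Y^j_t$\;
}
\end{algorithm}

With $\W^j_t=\Y^j_t-\delta_jv^j_t$, the \emph{certified cost} of iteration $j$ is
\[
V^j=\sum_{t<T_j}\big(c(\W^j_t)+\delta_jb(v^j_t)\big)+\sum_{t\geq T_j}c(\Y^0_t)+\eta_j.
\]
In particular $V^0=J(y^0)+\eta_0$. Scaling down the $\delta_j$ makes $\eta_0$ as small as desired.

\section{Properties of Proposed Strategy}\label{sec:analysis}
Throughout this section, Algorithm~\ref{alg} is run with any $N\geq2$ and with parameters satisfying \eqref{eq:par}. We begin with safety.

\begin{theorem}\label{thm:rf}[\textbf{Recursive Feasibility}]
Under Assumptions~\ref{ass:dyn}--\ref{ass:init}, problem \eqref{eq:MPC} has a minimizer of finite cost for all $j\geq1$ and $t<T_j$. For every disturbance realization, $(x^j_t,u^j_t)\in\cS^j$ for all $t\geq0$.
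\end{theorem}
\begin{proof}
We use induction on $j$. For $t<T_{j-1}$ we have $g^j(\W^{j-1}_t)\leq-\delta_{j-1}$ and $|\A^j_t-\W^{j-1}_t|<\delta_{j-1}-\delta_j$. Hence $g^j(\A^j_t)<-\delta_j$. Choosing $v=v^{j-1}_t$ in \eqref{eq:ell} and using $b\geq1$ gives
\[
\ell^j_t(\Y^{j-1}_t)\leq c(\A^j_t)+\delta_jb(v^{j-1}_t)\leq c(\W^{j-1}_t)+\delta_{j-1}b(v^{j-1}_t).
\]
For $T_{j-1}\leq t<T_j$ we have $\A^j_t=\Y^{j-1}_t=\Y^0_t$. Hence $g^j(\A^j_t)\leq-r_j<-\delta_j$ and $\ell^j_t(\Y^{j-1}_t)\leq c(\Y^0_t)+\delta_j$. So Proposition~\ref{prop:ell} applies for all $t<T_j$, and
\begin{equation}\label{eq:warm}
\sum_{t<T_j}\ell^j_t(\Y^{j-1}_t)+\sum_{t\geq T_j}c(\Y^0_t)+\eta_j\leq V^{j-1}.
\end{equation}

We next exhibit a feasible \emph{candidate} at each time. At $t=0$ take $y^{j-1}_0,\dots,y^{j-1}_N$. At $t\geq1$ drop the first entry of the previous minimizer and append the point given by Proposition~\ref{prop:Q}. The candidate has finite cost, and a minimizer exists because the sublevel sets of \eqref{eq:MPC} are compact. Let $\Delta_t\geq0$ be the cost of the candidate minus $P^j_t$. Then
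\begin{equation}\label{eq:tele}
P^j_0+\Delta_0\leq\sum_{k<T_j}\ell^j_k(\Y^{j-1}_k),\qquad
P^j_t+\Delta_t\leq P^j_{t-1}-\ell^j_{t-1}(\Y^j_{t-1})\quad(1\leq t<T_j).
\end{equation}
In particular $\ell^j_t(\Y^j_t)<\infty$ for $t<T_j$, which completes the induction.

We have $g^j(\Y^j_t)\leq0$ for $t<T_j$ by Proposition~\ref{prop:ell}, and for $t\geq T_j$ by Assumption~\ref{ass:init}. Proposition~\ref{prop:lift} and induction on $t$ now give $\|x^j_t-\bar x^j_t\|\leq s^j_t$ and $(x^j_t,u^j_t)\in\cS^j$.
\end{proof}

\begin{theorem}\label{thm:conv}[\textbf{Convergence}]
Under Assumptions~\ref{ass:dyn}--\ref{ass:init}, for every $j\geq1$ and every disturbance realization, $J^j_{0\to\infty}\leq J(y^j)<\infty$ and $\operatorname{dist}(x^j_t,\mathcal{X}_G)\to0$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:lift} gives $h(x^j_t,u^j_t)\leq c(\Y^j_t)$. The sum $J(y^j)$ is finite because $y^j$ eventually equals $y^0$. Thus every cluster point of $(x^j_t,u^j_t)$ in the compact set $\cS$ is a zero of $h$, and its state lies in $\mathcal{X}_G$.
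\end{proof}

To measure progress we use approximate Fritz John conditions. Split a vector $\zeta$ in the lifted space into halves $[\zeta^-,\zeta^+]$.

\begin{definition}\label{def:stat}
A feasible sequence $y$ of \eqref{eq:P} is \emph{$\varepsilon$-stationary} if there are $\lambda_0\geq0$ and, for $t<T_j$, numbers $\nu_t\geq0$, points $\W_t$ and vectors $\zeta_t\in\lambda_0\partial c(\W_t)+\nu_t\partial g^j(\W_t)$ such that
\[
\lambda_0+\sum_t\nu_t=1,\qquad|\W_t-\Y_t|\leq\varepsilon,\qquad\sum_{t=1}^{T_j-1}|\zeta^+_{t-1}+\zeta^-_t|\leq\varepsilon,
\]
and $\nu_t=0$ unless $g^j(\W_t)\geq-\varepsilon$.
\end{definition}

The next lemma is the central estimate. It bounds the optimality residual of the whole sequence by the progress made in the short problems \eqref{eq:MPC}.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{ass:dyn}--\ref{ass:init}, $V^j\leq V^{j-1}$. Put $E_j=\sqrt{2(V^{j-1}-V^j)/\delta_j}$. Let $\xi_t,\zeta_t,\nu_t$ be given by Proposition~\ref{prop:ell} at $\Y^j_t$, and let $\bar\nu=\sum_{t<T_j}\nu_t$. If $E_j\leq\frac12$, then $\nu_t=0$ unless $g^j(\W^j_t)\geq-2\delta_j$, and
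\begin{equation}\label{eq:res}
\sum_{t=1}^{T_j-1}|\zeta^+_{t-1}+\zeta^-_t|\leq7E_j\big(\sqrt{T_j}+\bar\nu\big).
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $j$ where possible. Sum \eqref{eq:tele}, and use $P_{T-1}\geq\ell_{T-1}(\Y_{T-1})$ and \eqref{eq:warm}. Since $\ell_t(\Y_t)=c(\W_t)+\delta b(v_t)+\frac\rho2|\W_t-\A_t|^2$, we obtain
\begin{equation}\label{eq:energy}
\sum_{t<T}\Big(\Delta_t+\frac\rho2|\W_t-\A_t|^2\Big)\leq V^{j-1}-V^j.
\end{equation}
This proves monotonicity. Now let $E\leq\frac12$. Then $\frac\rho2|\W_t-\A_t|^2\leq\delta$, so Proposition~\ref{prop:ell}(3) gives the claim about $\nu_t$. Put $\epsilon_t=\sqrt{2\Delta_t/\delta}$ and $a_t=\rho|\W_t-\A_t|$. By \eqref{eq:energy} and $\rho\delta\leq1$, both $\sum_t\epsilon_t^2$ and $\sum_ta_t^2$ are at most $E^2$.

Fix $1\leq t<T$. Let $\Y'=[y^\star_{t|t-1},y^\star_{t+1|t-1}]$ and $\xi'=\nabla\ell_t(\Y')$. Because $N\geq2$, the variable $y_{t|t-1}$ occurs in the problem at time $t-1$ only through $\ell_{t-1}$ and $\ell_t$. Both are finite near the minimizer and differentiable there. Therefore
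\begin{equation}\label{eq:foc}
\xi^+_{t-1}+(\xi')^-=0.
\end{equation}
At time $t$, the first lifted output of the candidate is $\Y'$, and that of the minimizer is $\Y_t$. Write the objective at time $t$ as $\ell_t+\Psi$, where the convex function $\Psi$ includes the constraints. Optimality along the segment from the minimizer to the candidate gives
\[
\langle\xi_t,\Y'-\Y_t\rangle+\Psi(\text{candidate})-\Psi(\text{minimizer})\geq0.
\]
Hence $\Delta_t\geq\ell_t(\Y')-\ell_t(\Y_t)-\langle\xi_t,\Y'-\Y_t\rangle$. By \eqref{eq:breg} and $\epsilon_t\leq\frac12$,
\[
|\xi'-\xi_t|\leq2\epsilon_t(1+|\xi_t|).
\]

For all $t<T$ we have $|\zeta_t|\leq1+\nu_t$ and $|\xi_t-\zeta_t|=a_t(1+\nu_t)$, so $1+|\xi_t|\leq\frac52(1+\nu_t)$. With \eqref{eq:foc} this yields $|\xi^+_{t-1}+\xi^-_t|\leq5\epsilon_t(1+\nu_t)$. Thus the left side of \eqref{eq:res} is at most $\sum_{t<T}(5\epsilon_t+2a_t)(1+\nu_t)$. The Cauchy--Schwarz inequality and $(\sum_t(1+\nu_t)^2)^{1/2}\leq\sqrt T+\bar\nu$ finish the proof.
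\end{proof}

\begin{theorem}\label{thm:perf}[\textbf{Strict Performance Improvement}]
Under Assumptions~\ref{ass:dyn}--\ref{ass:init}, for every $j\geq1$ and every disturbance realization,
\begin{equation}\label{eq:mono}
J^j_{0\to\infty}\leq V^j\leq V^{j-1}.
\end{equation}
If $2\delta_j\leq\varepsilon\leq1$, then either $y^j$ is $\varepsilon$-stationary or
\begin{equation}\label{eq:drop}
V^j\leq V^{j-1}-\frac{\delta_j\varepsilon^2}{98\,T_j}.
\end{equation}
In particular, if $T_j=T$ and $\delta_j=\delta_1j^{-1/3}$, then one of $y^{j+1},\dots,y^{2j}$ is $O(j^{-1/3})$-stationary for its problem \eqref{eq:P}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:ell}(1) gives $J(y^j)\leq V^j$, so \eqref{eq:mono} follows from Theorem~\ref{thm:conv} and Lemma~\ref{lem:key}. If \eqref{eq:drop} fails, then $E_j<\varepsilon/(7\sqrt{T_j})\leq\frac12$. The right side of \eqref{eq:res} is then at most $\varepsilon(1+\bar\nu)$. Dividing the multipliers and the $\zeta_t$ by $1+\bar\nu$ verifies Definition~\ref{def:stat}, with $\lambda_0=1/(1+\bar\nu)$.

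For the last claim take $\varepsilon=Cj^{-1/3}$, with $C\geq2\delta_1$ and $j\geq C^3$. If none of the $j$ iterates were $\varepsilon$-stationary, summing \eqref{eq:drop} would give $V^0\geq2^{-1/3}\delta_1C^2/(98T)$. This is false for large $C$.
\end{proof}

\begin{remark}
The monotone quantity is $V^j$. The realized cost may fluctuate below it. If smoothing is switched off, so that $\delta_j=0$ and $\ell^j_t=M^j_t$ for $t<T_j$, the proofs of Theorems~\ref{thm:rf} and~\ref{thm:conv} and of \eqref{eq:mono} need only $g^1(\Y^0_t)\leq0$, and $V^j=J(y^j)$. For the flat instance with $s^0_t\equiv0$, the constraint $g^j_1\leq0$ then forces every radius to vanish. Thus $V^j$ is the nominal cost, and we recover the conclusions of \cite[Theorems 2--4]{source} without any margin.
\end{remark}

Stationarity of a tube might be an artifact of the lifting. We now rule this out for undisturbed systems with fixed $q$ and $T$. Consider the problem
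\begin{equation}\label{eq:OCP}
\begin{aligned}
\min\quad&\sum_{t<T}h(x_t,u_t)\\
\text{s.t.}\quad&x_0=x_S,\quad x_{t+1}=f(x_t,u_t),\quad q(x_t,u_t)\leq0\quad(t<T),\\
&u_{T-1}=u^0_{T-1},\quad\|x_T-\bar x^0_T\|\leq s^0_T.
\end{aligned}
\end{equation}
Its last line hands the trajectory over to the initial tube. A feasible trajectory is a \emph{Fritz John point} if there are $\lambda_0,\tau_t\geq0$, costates $p_1,\dots,p_T$ and vectors
\[
\omega_t=(\omega^x_t,\omega^u_t)\in f'(x_t,u_t)^\top p_{t+1}+\lambda_0\partial h(x_t,u_t)+\tau_t\partial q(x_t,u_t)
\]
with the following properties: $\omega^x_t=p_t$ for $1\leq t<T$; $\omega^u_t=0$ for $t\leq T-2$; $\tau_tq(x_t,u_t)=0$; $p_T$ is normal to the terminal ball at $x_T$; and $(\lambda_0,\tau,p_T)\neq0$.

\begin{theorem}\label{thm:exact}[\textbf{Exactness of the Lifting}]
Let Assumptions~\ref{ass:dyn}--\ref{ass:init} hold with $\hD^j=\{0\}$, $q^j=q$ and $T_j=T$ for all $j\geq1$. Let $\delta_j\to0$ and $\sum_j\delta_j=\infty$. Then a subsequence of the closed-loop trajectories, restricted to $[0,T]$, converges to a Fritz John point of \eqref{eq:OCP}.
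\end{theorem}
\begin{proof}
By \eqref{eq:drop}, for every $\varepsilon\in(0,1]$ infinitely many $y^j$ are $\varepsilon$-stationary. The outputs, normalized multipliers and subgradients are bounded, and the Clarke subdifferential has a closed graph. So a subsequence converges to a $0$-stationary sequence $y$. The corresponding closed-loop trajectories converge to the trajectory $(x_t,u_t)$ generated by the inputs of $y$. By Proposition~\ref{prop:lift}, it is feasible for \eqref{eq:OCP} and satisfies $\|x_t-\bar x_t\|\leq s_t$.

Apply the maximum, sum and chain rules \cite[Section 2.3]{clarke}. Since $g_3$ is inactive, $\nu_t=\mu_t+\tau_t$, where $\mu_t,\tau_t\geq0$ vanish unless $g_1(\Y_t)=0$ and $g_2(\Y_t)=0$, respectively. We obtain
\[
p_{t+1}\in\mu_t\,\partial\|\cdot\|\big(f(z_t)-\bar x_{t+1}\big),
\]
a subgradient $\theta_t\in[0,1]$ of $\max\{0,\cdot\}$ at $\bar h(z_t)+Ls_t$, and
\begin{equation}\label{eq:omega}
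\omega_t\in f'(z_t)^\top p_{t+1}+\lambda_0\theta_t\partial\bar h(z_t)+\tau_t\partial q(z_t)+\mu_ts_t\nabla\alpha(z_t).
\end{equation}
Stationarity in the centres and inputs gives $\omega^x_t=p_t$ for $1\leq t<T$ and $\omega^u_t=0$ for $t\leq T-2$. Stationarity in the radii gives, for $1\leq t<T$,
\begin{equation}\label{eq:mu}
\mu_{t-1}\leq\alpha(z_t)\mu_t+L(\lambda_0\theta_t+\tau_t),\quad\text{with equality if }s_t>0.
\end{equation}

Let $k\geq1$ be the first time with $s_k>0$. We have $k\leq T$, because $s_T=s^0_T>0$. If $\mu_{k-1}>0$, then $\|f(z_{k-1})-\bar x_k\|=s_k>0$. Subgradients of a norm away from the origin have dual norm one. Hence, whether or not $\mu_{k-1}$ vanishes,
\begin{equation}\label{eq:pk}
\|p_k\|_*=\mu_{k-1}.
\end{equation}

Suppose that $k<T$. From \eqref{eq:omega} and $\|p_{k+1}\|_*\leq\mu_k$,
\[
\|p_k\|_*\leq\big(\|f_x(z_k)\|+s_k\|\alpha_x(z_k)\|_*\big)\mu_k+L_0(\lambda_0\theta_k+\tau_k).
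\]
Compare this with \eqref{eq:pk} and the equality in \eqref{eq:mu}. By \eqref{eq:alpha} and $L_0<L$, we must have $\mu_k=\lambda_0\theta_k=\tau_k=0$, and then $\mu_{k-1}=0$. Since $s_{t+1}\geq\alpha(z_t)s_t$, all later radii are positive. Induction on \eqref{eq:mu} gives $\mu_t=\lambda_0\theta_t=\tau_t=0$ for $k\leq t<T$. Thus $p_t=0$ for $k\leq t\leq T$.

We now check the Fritz John conditions, for any $k\leq T$. For $t<k$ we have $s_t=0$, $x_t=\bar x_t$ and $\theta_t\partial\bar h(z_t)\subseteq\partial h(z_t)$. So \eqref{eq:omega} is the required inclusion, and $\tau_tq(z_t)=0$. For $k\leq t<T$ we need only $0\in\lambda_0\partial h(x_t,u_t)$. If $\lambda_0>0$, then $\theta_t=0$, so $h(x_t,u_t)\leq c(\Y_t)=0$. Hence $(x_t,u_t)$ minimizes $h$, and the inclusion holds.

The vector $p_T$ is zero if $k<T$, and is normal to the terminal ball at $x_T=f(z_{T-1})$ if $k=T$. In both cases $\|p_T\|_*=\mu_{T-1}$. If $(\lambda_0,\tau,p_T)$ were zero, \eqref{eq:mu} would force every $\mu_t$ to vanish. This contradicts $\lambda_0+\sum_t\nu_t=1$.
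\end{proof}

For convex data, the initial tube bounds the multipliers, and Lemma~\ref{lem:key} controls the optimality gap. Disturbances are allowed again.

\begin{theorem}\label{thm:opt}[\textbf{Convergence to the Best Tube}]
Let Assumptions~\ref{ass:dyn}--\ref{ass:init} hold, with $f$ affine and $\bar h,q^j$ convex. Put $H_j=\sqrt{T_j}+V^0/r_j$. For $1\leq k\leq j$,
\begin{equation}\label{eq:rate}
V^j\leq J^\star_k+\eta_k+\delta_k(T_k+4H_j)+\frac{(56BH_j)^2}{\delta_k+\dots+\delta_j}.
\end{equation}
In particular, $T_j=T$ and $\delta_j=\delta_1j^{-1/2}$ give $V^j\leq J^\star_{\lceil j/2\rceil}+O(j^{-1/2})$.
\end{theorem}
\begin{proof}
We first show that, for every $i\geq1$,
\begin{equation}\label{eq:gap}
V^i\leq J^\star_i+\eta_i+\delta_i(T_i+4H_i)+28BH_iE_i.
\end{equation}
Omit the index $i$. The ball of radius $r$ around $\Y^0_0$ lies in $\{g\leq0\}$, so $r\leq B/2$. If $28BE>r$, the last term of \eqref{eq:gap} exceeds $V^0\geq V$, and we are done. Otherwise $E\leq\frac12$, and Lemma~\ref{lem:key} applies.

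Since $\rho=0$, we have $\zeta_t=\nabla b(v_t)$ and $\nu_t(g(\W_t)+\delta)=0$. Convexity gives, for any $\Z$,
\begin{align*}
c(\Z)+\nu_t(g(\Z)+\delta)&\geq c(\W_t)+\langle\zeta_t,\Z-\Y_t\rangle+\delta\langle\zeta_t,v_t\rangle\\
&\geq c(\W_t)+\langle\zeta_t,\Z-\Y_t\rangle+\delta(b(v_t)-1).
\end{align*}
Let $w$ be feasible for \eqref{eq:P}. Take $\Z=\Z_t=[w_t,w_{t+1}]$ and sum over $t<T$. The sequences $w$ and $y$ agree at times $0$ and $T$, and $|w_t-y_t|\leq B$. So \eqref{eq:res} yields
\begin{equation}\label{eq:dual}
0\leq V-\eta-\delta T\leq J(w)+\sum_{t<T}\nu_t(g(\Z_t)+\delta)+7BE(\sqrt T+\bar\nu).
\end{equation}
For $w=y^0$ this implies $\frac r2\bar\nu\leq V^0+\frac r4(\sqrt T+\bar\nu)$, and hence $\sqrt T+\bar\nu\leq4H$. Taking an optimal $w$ in \eqref{eq:dual} now proves \eqref{eq:gap}.

The sequences $J^\star_i$ and $\eta_i+\delta_iT_i$ are non-increasing, and $H_i$ is non-decreasing. Define
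\[
G_i=V^i-J^\star_k-\eta_k-\delta_k(T_k+4H_j),\qquad\gamma_i=\frac{\delta_i}{2(28BH_j)^2}.
\]
We may assume $G_j>0$, so that $G_i>0$ for all $i\leq j$. For $k\leq i\leq j$, inequality \eqref{eq:gap} gives $G_{i-1}\geq G_i+\gamma_iG_i^2$. Also $\gamma_iG_i\leq1$, because $\delta_i\leq B$, $G_i\leq V^0\leq BH_j$ and $H_j\geq1$. Therefore
\[
\frac1{G_i}-\frac1{G_{i-1}}\geq\frac{\gamma_i}{1+\gamma_iG_i}\geq\frac{\gamma_i}2.
\]
Summing over $i=k,\dots,j$ proves \eqref{eq:rate}. The last claim follows with $k=\lceil j/2\rceil$.
\end{proof}

Finally, we let $T_j$ grow and compare with all admissible trajectories.

\begin{corollary}\label{cor:inf}[\textbf{Infinite-Horizon Optimality}]
Let Assumptions~\ref{ass:dyn} and~\ref{ass:con} hold with $\hD^j=\{0\}$, convex $\bar h,q^j$, and linear $f$ with $\|f_x\|<\alpha<1$. Let $y^0$ be given by Proposition~\ref{prop:init}. Suppose that $h$ has only one zero in $\cS$, or that $h$ is differentiable at every cluster point of $z^0_t$. Take $T_j=2+\lfloor\log j\rfloor$ and $\delta_j=r_j/(2\sqrt j)$. Then
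\[
\lim_{j\to\infty}J^j_{0\to\infty}=\lim_{j\to\infty}V^j=J^\star,
\]
where $J^\star$ is the infimum of $\sum_{t\geq0}h(z_t)$ over all trajectories from $x_S$ that remain in $\cS$.
\end{corollary}

With a suitable norm and linear feedback, the condition on $f$ holds for every stabilizable linear system. It also holds for the flat instance, for every $R$. The differentiability condition holds if $h$ is smooth, or if the cluster points lie in the interior of the zero set of $h$.

\begin{proof}
The schedule satisfies \eqref{eq:par}, because $T_j$ increases only at exponentially spaced indices. Since $r_j\geq\sigma/T_j^2$, inequality \eqref{eq:rate} gives $V^j\leq J^\star_{\lceil j/2\rceil}+O(j^{-1/2}\log^6j)$. Also $J^\star\leq J^j_{0\to\infty}\leq V^j$. It remains to prove $\lim_kJ^\star_k\leq J^\star$.

Let $z_t=(x_t,u_t)$ be a trajectory from $x_S$ in $\cS$ of finite cost. Fix $\theta\in(0,1)$. For an integer $t_0$ and $\beta>0$, put $\theta_t=\min\{1,\theta+\beta\max\{t-t_0,0\}\}$. The inputs $(1-\theta_t)u_t+\theta_tu^0_t$ produce the trajectory
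\[
\hat z_t=(1-\theta_t)z_t+\theta_tz^0_t+(e_t,0),\qquad
e_{t+1}=f_xe_t+(\theta_{t+1}-\theta_t)(x_{t+1}-\bar x^0_{t+1}),
\]
with $e_t=0$ for $t\leq t_0$. Let $\Lambda=\sup_{t\geq t_0}\|x_t-\bar x^0_t\|/(1-\alpha)$, which is bounded uniformly in $t_0$. Then $\|e_t\|\leq\beta\Lambda$ and $\sum_t\|e_t\|\leq\Lambda$.

Write $\hat z_t=(1-\theta_t)z_t+\theta_t\big(z^0_t+(e_t/\theta_t,0)\big)$. Convexity of $h$ gives
\[
\sum_th(\hat z_t)\leq\sum_th(z_t)+\theta\sum_th(z^0_t)+\sum_{t\geq t_0}h(z^0_t)+L'\Lambda.
\]
Here $L'\leq L_0$ bounds the dual norms of the state components of the subgradients of $h$ at the points $z^0_t+(e,0)$ with $t\geq t_0$ and $\|e\|\leq\beta\Lambda/\theta$.

Let $t_0\to\infty$ and $\beta\to0$. If $h$ has one zero, both trajectories converge to it and $\Lambda\to0$. In the other case $\nabla h=0$ at the cluster points of $z^0_t$, since they minimize $h$. Upper semicontinuity of $\partial h$ then allows $L'\to0$. So we can fix $t_0$ and $\beta$ such that the last two terms sum to at most $\theta$, and $L\beta\Lambda\leq\theta q_0/2$, where $q_0=-\sup_tq^1(z^0_t)$.

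By convexity, $q^k(\hat z_t)\leq\max\{q^k(z_t),0\}-\theta q_0/2$. By Dini's theorem, $\max\{q^k,0\}\to0$ uniformly on $\cS$. Hence, for large $k$, $\hat z_t\in\cS^k$ for all $t$. Once $\theta_t=1$, the inputs equal $u^0_t$ and $e_t$ decays geometrically, whereas $s^0_t\geq\sigma/t^2$. For large $k$, the sequence that follows $\hat z$ with zero radius before $T_k$ and equals $y^0$ afterwards is therefore feasible for \eqref{eq:P}. Consequently
\[
\lim_kJ^\star_k\leq\sum_th(z_t)+\theta\Big(1+\sum_th(z^0_t)\Big).
\]
Let $\theta\to0$ and take the infimum over $z$.
\end{proof}

\section{Example: Stalling at Any Horizon}\label{sec:ex}
Fix a horizon $N\geq1$ for the scheme of \cite{source} and a number $a\in(0,1)$. Put $C=(2-a)/(1-a)$. Consider the undisturbed planar system $x_{t+1}=ax_t+u_t$, with $x_t,u_t\in[-2,2]^2$, $x_S=(1,0)$ and
\[
h(x,u)=(1-a)|x_1|+|x_2-x_1|+(2N+C)|u_1|+(N+1)|u_2|.
\]
The state is a flat output, the flat map is linear, and $h$ is convex with a single zero. The initial input $u^0_t\equiv0$ gives the strictly feasible trajectory $(a^t,0)$, of cost $C$.

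From these data, the scheme of \cite{source} with a trivial error tube builds the terminal set $\{(\chi,0)\mid0<\chi\leq1\}$ and the terminal cost $C\chi$. Consider any $N$-step plan from a point $(\chi,0)$ of this set, and let $U_i=\sum_k|u_{i,k}|$. Along the plan, $x_{1,k}\geq a^k\chi-U_1$ and $|x_{2,k}|\leq U_2$. The state part of $h$ is at least $(2-a)x_1-|x_2|$. So the plan costs at least
\begin{align*}
&\sum_{k<N}\big[(2-a)(a^k\chi-U_1)-U_2\big]+(2N+C)U_1+(N+1)U_2+C(a^N\chi-U_1)\\
&\qquad=C\chi+aNU_1+U_2.
\end{align*}
The zero input costs $C\chi$ and is thus the unique minimizer. Every iteration repeats the initial trajectory, at cost $C$.

In contrast, the input $(0,a)$ followed by zeros costs $2+(N+1)a\leq N+3$. The ratio $C/(N+3)$ is unbounded as $a\to1$. By Corollary~\ref{cor:inf}, Algorithm~\ref{alg} with horizon two converges to the optimal cost of this problem.

The example also shows that our hypothesis $N\geq2$ cannot be dropped. With horizon one, every new output in \eqref{eq:MPC} is a convex combination of stored outputs. Their input components are all zero, so the trajectory never changes.

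\section{Conclusion}
Tubes can take the place of flat outputs in robust LMPC. For $C^2$ dynamics and Lipschitz, weakly convex data, one strictly feasible tube of finite cost gives a safe and convergent scheme based on convex two-step problems. Its certified cost decreases by an explicit amount until the tube is approximately stationary. Under the conditions of Corollary~\ref{cor:inf}, it learns the optimal nominal cost for the class of \cite{source}. For nonconvex problems we prove only stationarity along a subsequence. With disturbances, the comparison is with tubes of the chosen shape and feedback, and not with all causal policies.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:lift}}
1) The Lipschitz bounds give $q^j(x,u_t)\leq q^j(z_t)+Ls_t\leq0$ and $h(x,u_t)\leq c(\Y_t)$. In particular $D(x,u_t)\subseteq\hD^j$. By \eqref{eq:alpha} and the mean value inequality, $\|f(x,u_t)-f(z_t)\|\leq\alpha(z_t)s_t$. The triangle inequality and $g^j_1(\Y_t)\leq0$ give the last claim.

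2) Monotonicity follows from that of $\hD^j$ and $q^j$. Write each norm or absolute value in $g^j_1$ as a supremum of linear functionals of dual norm at most one. Then $g^j_1$ is a supremum of $C^2$ functions whose gradients and Hessians are bounded uniformly, also in $j$. These functions are affine when $f$ is affine. Suprema preserve common Lipschitz and weak convexity constants. The same observation, with Assumption~\ref{ass:con}, handles $g^j_2$, $g^j$ and $c$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:init}}
The numbers $\alpha(z^0_t)$ are eventually below a constant smaller than one. Hence \eqref{eq:s0} gives $\sup_ts^0_t\leq K(\bar d+\sigma)$, with $K$ independent of $\bar d$ and $\sigma$. By construction $g^1_1(\Y^0_t)=-\sigma(t+1)^{-2}$. For small $\bar d+\sigma$ we also have $g^1_2\leq-\sigma$ and $g_3\leq-1\leq-\sigma$ along $y^0$. If $\bar d=0$, then $s^0_t$ is summable and $J(y^0)\leq\sum_t(h(z^0_t)+Ls^0_t)<\infty$. In the other case, $c(\Y^0_t)=0$ for all large $t$ when $\bar d+\sigma$ is small. \hfill$\blacksquare$

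\subsection{Proof of Proposition~\ref{prop:ell}}
The function $M$ is closed, convex and non-negative, and its domain is compact and contains $\A$. So $M(\W)+\delta b(v)$ is convex in $(\W,v)$ and has compact sublevel sets. Their images under $(\W,v)\mapsto\W+\delta v$ are the sublevel sets of $\ell$. This proves the opening claims and the existence of $v$.

1) Use $|\Y-\W|\leq\delta$, $g(\W)\leq-\delta$, $b\geq1$, and the fact that $g$ and $c$ are $1$-Lipschitz.

2) Optimality of $v$ gives $\xi\in\partial M(\W)$. Let $v'$ be the minimizer at $\Y'$, and put $\W'=\Y'-\delta v'$ and $\xi'=\nabla b(v')$. Since $M(\W')\geq M(\W)+\langle\xi,\W'-\W\rangle$,
\begin{equation}\label{eq:bb}
\ell(\Y')-\ell(\Y)-\langle\xi,\Y'-\Y\rangle\geq\delta\big[b(v')-b(v)-\langle\xi,v'-v\rangle\big]\geq0.
\end{equation}
Thus $\ell$ has an affine minorant of slope $\xi$ that is exact at $\Y$. It also has the majorant $M(\W)+\delta b((\cdot-\W)/\delta)$, which is finite near $\Y$, exact at $\Y$, and has gradient $\xi$ there. Hence $\nabla\ell(\Y)=\xi$.

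The conjugate of $b$ is $b^*(\xi)=|\xi|-\log(1+|\xi|)-1$. It is $C^2$, with $\nabla b^*(\xi)=\xi/(1+|\xi|)$ and $\nabla^2b^*(\xi)\succeq(1+|\xi|)^{-2}I$. By Fenchel's equality, the bracket in \eqref{eq:bb} equals
\[
b^*(\xi)-b^*(\xi')-\langle\nabla b^*(\xi'),\xi-\xi'\rangle.
\]
Every point of the segment from $\xi'$ to $\xi$ has norm at most $|\xi|+|\xi'-\xi|$. Taylor's formula now gives \eqref{eq:breg}.

3) The anchor $\A$ is a Slater point for the convex constraint in \eqref{eq:M}. By \cite[Corollary 23.7.1 and Theorem 23.8]{rock}, each element of $\partial M(\W)$ is a subgradient of the objective plus $\nu\geq0$ times a subgradient of the constraint function, with $\nu=0$ if the constraint is inactive. Apply this to $\xi$ and separate the gradients of the quadratic terms. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:Q}}
Let $\lambda$ be optimal in \eqref{eq:Q} and put $y'=\sum_w\lambda_ww_{t+1}$. Each $w$ in this sum has $\mathcal{C}^j_{t+1}(w)\leq\mathcal{C}^j_t(w)<\infty$, so $y'\in\CS^j_{t+1}$. By convexity of $\ell^j_t$,
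\[
\ell^j_t([y,y'])+Q^j_{t+1}(y')\leq\sum_w\lambda_w\big(\ell^j_t([w_t,w_{t+1}])+\mathcal{C}^j_{t+1}(w)\big)=Q^j_t(y).
\]
\hfill$\blacksquare$

\end{document}
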